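\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Short Proof of the Performance Guarantee for
Reduced-Dimension Multiuser Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the probability-of-error
bound of Xie, Eldar and Goldsmith for two reduced-dimension multiuser
detectors: the decorrelating (RDD) detector and the decision-feedback
(RDDF) detector. The coherence conditions and the constants are
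unchanged. One chain of inequalities shows that any statistic large
enough to be selected has the sign of the coefficient it estimates.
For both detectors, this single fact says that a selected user is
active, has not been selected before, and has its symbol decoded
correctly. The only probability needed is a scalar Gaussian tail
estimate and the union bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiuser detection (MUD) \cite{Verdu}, a receiver observes a noisy
sum of modulated signature waveforms and must decide what each user
sent. The conventional receiver spends one correlator on each of the
$N$ users. When only $K\ll N$ of them transmit, the reduced-dimension
receiver (RD-MUD) of Xie, Eldar and Goldsmith \cite{XEGconf,XEGjournal}
can work with $M<N$ correlators, specified by a matrix $\A$. Their main
result \cite[Theorem~1]{XEGconf} bounds the probability-of-error of two
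detectors for this receiver, RDD and RDDF, in terms of the coherence
of $\A$.

The only earlier proof that we know is in the journal paper
\cite{XEGjournal}. It builds on the analysis of thresholding and
orthogonal matching pursuit (OMP) by Ben-Haim, Eldar and Elad
\cite[Theorem~4]{BEE}. That approach first controls the noise through
\v{S}id\'ak's inequality \cite{Sidak}. It then proves two comparisons
between active and nonactive users, one for each algorithm. These
comparisons concern magnitudes only, so \cite{XEGjournal} adds an
argument for the symbols of each detector, and an induction for
RDDF.\footnote{This outline of the appendix of \cite{XEGjournal}, and
the role of \cite{Sidak}, are given from memory. No step below relies
on them.}

Our proof does not separate user detection from symbol detection.
Let $f_l$ be the statistic of user $l$, and let $x_l$ be that user's
coefficient in the signal not yet cancelled. We prove that every
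selected user satisfies
\[
|f_l-x_l|<|f_l|.
\]
Thus $x_l$ is nonzero, so the user is active and new, and $x_l$ has
the sign of $f_l$, so the symbol is right. One lemma thereby replaces
both comparisons and both symbol arguments. The union bound replaces
\v{S}id\'ak's inequality with no loss in the final bound.

The individual estimates are standard. Counting $K-1$ interferers for
an active user and $K$ for an arbitrary user is the usual coherence
argument \cite{Tropp,DET,BEE}, and the noise level $\tau$ below is that
of \cite{XEGconf}, adapted there from \cite{BEE}. Lounici
\cite{Lounici} uses a union bound on the noise correlations and reads
off support and signs together from an entrywise error bound, for
thresholded Lasso and Dantzig estimators. His argument needs every
nonzero coefficient to exceed twice the error bound, which may fail
during RDDF (see Section~\ref{sec:examples}). Our contribution is the
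form of Lemma~\ref{lem}: it assumes that \emph{one} coefficient is
large, and certifies \emph{every} user whose statistic is at least as
large as that of this coefficient. Related guarantees, for other
algorithms and under other hypotheses, include \cite{CXC} for
asynchronous MUD with a random active set and
\cite[Theorem~1.2]{MMRT} for OMP with coherent dictionaries.

Sections~\ref{sec:model}--\ref{sec:detectors} recall the model, the
front-end and the detectors. Section~\ref{sec:performance} states and
proves the theorem. Section~\ref{sec:examples} gives two small
examples, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

There are $N\ge2$ users with real, linearly independent signature
waveforms $s_1,\dots,s_N$. Their Gram matrix $\G$ is therefore positive
definite. An unknown set $\cI$ of users is active, and its size
$K\ge1$ is known. User $n$ has a known real gain $r_n$ and a
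deterministic symbol $b_n$, equal to $\pm1$ if $n\in\cI$ and to $0$
otherwise. The receiver observes
\[
y(t)=\sum_{n=1}^N r_nb_ns_n(t)+w(t),
\]
where $w(t)$ is white Gaussian noise of variance $\sigma^2>0$. Write
$\bb=[b_1,\dots,b_N]^\top$ and $\R=\operatorname{diag}(r_1,\dots,r_N)$.

\section{RD-MUD Front-End}\label{sec:frontend}

Fix $\A\in\mathbb{C}^{M\times N}$ with unit-norm columns
$\ab_1,\dots,\ab_N$ and coherence
\[
\mu\triangleq\max_{n\ne l}|\ab_n^H\ab_l|.
\]
The $m$th branch of the front-end correlates $y(t)$ with
$\sum_l[\A\G^{-1}]_{ml}\,s_l(t)$. The $M$ outputs form the vector
\cite{XEGconf}
\begin{equation}\label{model}
\yb=\A\R\bb+\wb,\qquad
\mathbb{E}[\wb\wb^H]=\sigma^2\A\G^{-1}\A^H,
\end{equation}
where the real and imaginary parts of $\wb$ are jointly Gaussian with
zero mean. Circular symmetry is not assumed. As in \cite{XEGconf}, the
theorem takes \eqref{model} as its starting point.

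\section{RD-MUD Detectors}\label{sec:detectors}

Both detectors of \cite{XEGconf} return a set $\hat\cI$ and a symbol
vector $\hat\bb$. Ties may be broken in any way.

\subsection{Reduced-dimension decorrelating (RDD) detector}

Compute the statistics $f_j=\Re[\ab_j^H\yb]$, and let $\hat\cI$ consist
of $K$ indices with the largest $|f_j|$. Set
$\hat b_l=\sgn(r_lf_l)$ for $l\in\hat\cI$, and $\hat b_l=0$ otherwise.

\subsection{Reduced-dimension decision feedback (RDDF) detector}

Start from $\bb^{(0)}=\mathbf{0}$. In iteration $k=1,\dots,K$, compute
\[
f_j=\Re\big[\ab_j^H(\yb-\A\R\bb^{(k-1)})\big],
\]
and select an index $l=n_k$ maximizing $|f_l|$ over all $N$ users,
including those selected earlier. Obtain $\bb^{(k)}$ from
$\bb^{(k-1)}$ by setting entry $l$ to $\sgn(r_lf_l)$. The output is
$\hat\cI=\{n_1,\dots,n_K\}$ and $\hat\bb=\bb^{(K)}$.

\section{Performance of RD-MUD}\label{sec:performance}

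The probability-of-error is
\[
P_e=P(\hat\cI\ne\cI)+P(\hat\cI=\cI,\ \hat\bb\ne\bb),
\]
that is, the probability that $(\hat\cI,\hat\bb)\ne(\cI,\bb)$. Let
$|r_{\min}|=\min_n|r_n|$ and $|r_{\max}|=\max_n|r_n|$. For $\alpha>0$,
put $u\triangleq\sqrt{2(1+\alpha)\log N}$ and
\begin{equation}\label{tau}
\tau\triangleq\sigma u\sqrt{\lambda_{\max}(\G^{-1})\,
\max_n\ab_n^H\A\A^H\ab_n}.
\end{equation}
Note that $\tau>0$, since $\ab_n^H\A\A^H\ab_n\ge\|\ab_n\|^4=1$.

\begin{thm}[Xie, Eldar and Goldsmith \cite{XEGconf}]\label{thm}
In the model \eqref{model}, the bound
\begin{equation}\label{bound}
P_e\le N^{-\alpha}\,[\pi(1+\alpha)\log N]^{-1/2}
\end{equation}
holds for the RDD detector if
\begin{equation}\label{condRDD}
|r_{\min}|-(2K-1)\mu|r_{\max}|\ge2\tau,
\end{equation}
and for the RDDF detector if
\begin{equation}\label{condRDDF}
|r_{\min}|-(2K-1)\mu|r_{\min}|\ge2\tau.
\end{equation}
\end{thm}

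The statement in \cite{XEGconf} has two more hypotheses, and we use
neither. One is that the columns of $\A$ are linearly independent,
which read literally would exclude $M<N$. The other is
$N^{-(1+\alpha)}[\pi(1+\alpha)\log N]^{-1/2}\le1$, which is automatic
for $N\ge2$.

\subsection{Proof of Theorem \ref{thm}}

Let $z_j=\Re[\ab_j^H\wb]$, and let $\cE$ be the event that $|z_j|<\tau$
for all $j$. Both detectors use statistics of the form
\begin{equation}\label{stat}
f_j=\Re[\ab_j^H(\A\xb+\wb)]
=x_j+\sum_{i\ne j}\Re[\ab_j^H\ab_i]\,x_i+z_j,
\end{equation}
with $\xb=\R\bb$ for RDD, and $\xb=\R(\bb-\bb^{(k-1)})$ in iteration
$k$ of RDDF. The following lemma is deterministic, so $\xb$ may depend
on the noise.

\begin{lemma}\label{lem}
Suppose that $\cE$ occurs, that $\xb\in\mathbb{R}^N$ has at most $K$
nonzero entries, and that the index $n$ satisfies
\begin{equation}\label{large}
|x_n|-(2K-1)\mu\|\xb\|_\infty\ge2\tau.
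\end{equation}
Then $x_lf_l>0$ for every $l$ with $|f_l|\ge|f_n|$.
\end{lemma}

\begin{proof}
Each term of the sum in \eqref{stat} has magnitude at most
$\beta=\mu\|\xb\|_\infty$. At most $K$ terms are nonzero, and at most
$K-1$ when $j=n$, because $x_n\ne0$. Hence
\begin{align*}
|f_l|\ge|f_n|&>|x_n|-(K-1)\beta-\tau\\
&\ge K\beta+\tau>|f_l-x_l|.
\end{align*}
So $x_l$ is closer to $f_l$ than $0$ is, which forces $x_lf_l>0$.
\end{proof}

If $x_l=r_lb_l$, the conclusion $x_lf_l>0$ says exactly that $l$ is
active and $\sgn(r_lf_l)=b_l$. We now show that both detectors succeed
on $\cE$, and then bound $P(\cE^c)$.

\smallskip
\emph{RDD.} By \eqref{condRDD}, each of the $K$ active users $n$
satisfies \eqref{large} with $\xb=\R\bb$. A selected user $l$ is among
the $K$ largest, so $|f_l|\ge|f_n|$ for at least one active $n$. By the
lemma, $l$ is active and $\hat b_l=b_l$. As $K$ users are selected,
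$(\hat\cI,\hat\bb)=(\cI,\bb)$.

\smallskip
\emph{RDDF.} Let $k\le K$, and suppose that the first $k-1$ iterations
selected distinct active users with their correct symbols. Then $\xb$
is $\R\bb$ with those $k-1$ entries set to zero. Choose $n$ with
$|x_n|=\|\xb\|_\infty$. An active user remains, so
$|x_n|\ge|r_{\min}|$. Condition \eqref{condRDDF} makes $1-(2K-1)\mu$
positive, so it stays true when $|r_{\min}|$ is increased to $|x_n|$.
This is \eqref{large}. The selected user $l$ maximizes $|f_l|$, so the
lemma gives $x_lf_l>0$. Thus $l$ is active, is new, and receives its
correct symbol. After $K$ iterations, $(\hat\cI,\hat\bb)=(\cI,\bb)$.

\smallskip
\emph{Noise.} Each $z_j$ is a real zero-mean Gaussian variable, and by
\eqref{model} and \eqref{tau},
\[
\mathbb{E}z_j^2\le\mathbb{E}|\ab_j^H\wb|^2
=\sigma^2\ab_j^H\A\G^{-1}\A^H\ab_j\le\tau^2/u^2.
\]
The union bound therefore gives
\begin{align*}
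P_e\le P(\cE^c)
&\le N\sqrt{\frac2\pi}\int_u^\infty\frac su\,e^{-s^2/2}\,ds\\
&=N\sqrt{\frac2\pi}\,\frac{e^{-u^2/2}}{u}
=\frac{N^{-\alpha}}{\sqrt{\pi(1+\alpha)\log N}},
\end{align*}
where the factor $s/u\ge1$ was inserted in the Gaussian tail integral.
This is \eqref{bound}. \hfill$\square$

\subsection{Remarks}

\emph{Unequal gains.} Let $|r|_{(k)}$ be the $k$th largest gain
magnitude among the active users. In iteration $k$ of RDDF, the vector
$\xb$ has $K-k+1$ nonzero entries and $\|\xb\|_\infty\ge|r|_{(k)}$.
Applying the lemma with $K-k+1$ in place of $K$, the same proof gives
\eqref{bound} under the weaker condition
\[
\big[1-(2K-2k+1)\mu\big]\,|r|_{(k)}\ge2\tau,\qquad 1\le k\le K.
\]
Conditions on ordered amplitudes appear, in other settings, in
\cite{CXC,HDS}.

\emph{No noise.} If $\sigma=0$, the deterministic part of the proof
works with any $\tau>0$. Each detector is then exact whenever the left
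side of its condition, \eqref{condRDD} or \eqref{condRDDF}, is
positive. Equality to zero can produce ties, so the assumption
$\sigma>0$, implicit in \cite{XEGconf}, is needed in
Theorem~\ref{thm}. For instance, take $N=3$, $K=2$, unit gains,
$\bb=[1,1,0]^\top$ and $\ab_n^H\ab_l=-1/3$ for $n\ne l$. All three
statistics then have magnitude $2/3$.

\section{Numerical Examples}\label{sec:examples}

Two examples, computed by hand, explain the form of Lemma~\ref{lem}.
They are not part of the proof. Let the columns of $\A$ be the $N=5$
vertices of a regular simplex in $\mathbb{R}^4$, so that
$\ab_n^H\ab_l=-1/4$ for $n\ne l$. Take $K=2$ and
$\bb=[1,1,0,0,0]^\top$, and choose $\sigma$ so that $\tau=1$. Let every
gain be $8$, except that $r_2>8$. Then \eqref{condRDDF} holds.

\emph{An active user can show the wrong sign.} For $r_2=40$ and
$\wb=\mathbf{0}$, the first statistics are
\[
(-2,\ 38,\ -12,\ -12,\ -12).
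\]
User 1 has the wrong sign. Under \eqref{condRDDF}, a correct symbol
therefore cannot be deduced from the user being active; the lemma
deduces it from the user being selected. RDDF selects user 2, then
obtains $(8,-2,-2,-2,-2)$ and decodes user 1 correctly.

\emph{The strongest user need not be selected first.} For $r_2=9$ and
$\wb=0.6(\ab_1-\ab_2)$, the event $\cE$ occurs and the first statistics
are
\[
(6.5,\ 6.25,\ -4.25,\ -4.25,\ -4.25).
\]
RDDF selects the weaker user. This is why the lemma puts its hypothesis
on one index, $n=2$, and draws its conclusion for another, $l=1$.

\section{Conclusions}\label{sec:conclusion}

The RDD and RDDF guarantees of \cite{XEGconf} follow, with their
original constants, from one deterministic inequality and a union
bound. On the event $\cE$, a selected statistic is larger than its own
error. This settles user identification, symbol detection and the
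absence of repeated selections in a single step.

\end{document}
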